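# The Price of Subgame Perfection in Smooth Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A first-order method is subgame perfect if, after every sequence of oracle responses, its guarantee is the best possible over the smooth convex functions consistent with those responses. Grimmer, Shu and Wang introduced this notion as a route to guarantees beyond the worst case. We determine what it yields on strongly convex functions. Every subgame perfect method, including their SPGM, has worst-case error $\Theta(1/N^2)$ after $N$ queries, even when the condition number $\kappa$ is a fixed large constant. The best point it finds has worst-case error $\Theta(\min\{1/N^2,\kappa/N^3\})$. Subgame perfection therefore forces a method to be exponentially slower than gradient descent on some well-conditioned functions. We also find the order of the relaxation that removes this obstruction. The lower bounds hold for all methods within a factor $1-c/N$ of perfection. In contrast, we give a method that is within a factor $1-3/N$, is exactly minimax optimal, and attains error $\exp(-\Omega(N/\sqrt\kappa))$ for $N\gtrsim\kappa\log(2\kappa)$ without knowing $\kappa$.

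## 1 Introduction

Let $f:\mathbb R^d\to\mathbb R$ be $L$-smooth and convex, with minimizer $x_\star$ and minimum $f_\star$, and let $R=\|x_0-x_\star\|$. With $N$ oracle calls, the Optimized Gradient Method (OGM) [4, 12] guarantees an error of about $LR^2/N^2$. Its bound is exactly optimal in high dimension [2]. However, OGM is this slow even on $f(x)=Lx^2/2$ [13].

Grimmer, Shu and Wang [8] responded by asking for optimality after every history of oracle responses. They proved that their Subgame Perfect Gradient Method (SPGM) has this property. SPGM solves the quadratic above with two queries, and in their experiments it improves on OGM by many orders of magnitude.

The guarantee of SPGM is computed during the run, so it does not say in advance which functions will be solved quickly. The first class to test is $\mathcal F_\kappa$, the $L$-smooth and $(L/\kappa)$-strongly convex functions, where $\kappa>1$. Gradient descent converges linearly on this class without knowing $\kappa$. One would expect a method that uses its history optimally to do so too. We prove that no such method has a dimension-free linear rate, and we determine how much optimality must be given up to obtain one.

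### 1.1 The minimization game

We use the game of [8], with $d\ge N+2$ unless stated otherwise. Alice, the method, starts at $x_0$. In rounds $n=1,\dots,N$ she chooses
$$x_n\in x_0+\operatorname{span}\{g_0,\dots,g_{n-1}\}.$$
Bob, the oracle, answers each point with a value $f_n$ and a gradient $g_n$, and finally names a minimizer. His answers must be consistent with an $L$-smooth convex function. The point $x_N$ is Alice's output, and her payoff is $LR^2/(2(f_N-f_\star))$.

Let $\operatorname{val}(\mathcal H)$ be the largest payoff that Alice can guarantee after a history $\mathcal H$. Call a deterministic strategy **$\varepsilon$-perfect** if it guarantees at least $(1-\varepsilon)\operatorname{val}(\mathcal H)$ after every history $\mathcal H$ that can arise while Alice follows it. The case $\varepsilon=0$ is subgame perfection. The initial value is about $N^2/2$, so one query is initially worth a fraction of about $2/N$ of the payoff.

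### 1.2 Main results

**Theorem 1.** *There are absolute constants $c>0$, $\kappa_0$ and $N_0$ such that the following hold for all $N\ge N_0$, all $\kappa\ge\kappa_0$, and every $(c/N)$-perfect strategy.*

*(a) For some $f\in\mathcal F_{\kappa_0}$ with $R>0$,*
$$f(x_N)-f_\star\ge c\,\frac{LR^2}{N^2}.$$

*(b) For some $f\in\mathcal F_\kappa$ with $R>0$, every $x\in x_0+\operatorname{span}\{g_0,\dots,g_{N-1}\}$ satisfies*
$$f(x)-f_\star\ge c\,LR^2\min\Big\{\frac1{N^2},\frac{\kappa}{N^3}\Big\}.$$

*Both bounds are tight. On every $f\in\mathcal F_\kappa$, every subgame perfect strategy satisfies $f(x_N)-f_\star\le LR^2/N^2$ and*
$$\min_{n<N}f(x_n-g_n/L)-f_\star\le LR^2\min\Big\{\frac1{N^2},\frac{64\kappa}{N^3}\Big\}.$$

Part (a) says that strong convexity improves the worst-case output by at most a constant factor. Part (b) shows that changing the output rule cannot restore linear convergence, even if one minimizes exactly over the explored subspace. The lower bounds also apply to strategies that depend on $\kappa$.

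The order $1/N$ of the tolerance is sharp.

**Theorem 2.** *There are absolute constants $C,c>0$ with the following property. For every deterministic gradient-span method $B$ and every $N\ge4$, Algorithm 1 is exactly minimax optimal and $(3/N)$-perfect. Suppose that $f\in\mathcal F_\kappa$, and that one of the first $M\ge1$ queries of $B$ has gradient norm at most $LR/(2\kappa^2N^4)$. If*
$$N':=N-C(\kappa+M\sqrt\kappa)\ge1,$$
*then the output of Algorithm 1 is at least as good as each of the first $N'$ queries of $B$.*

*In particular, one choice of $B$, independent of $\kappa$, gives*
$$f(x_N)-f_\star\le C\,LR^2e^{-cN/\sqrt\kappa}\qquad\text{whenever } f\in\mathcal F_\kappa \text{ and } N\ge C\kappa\log(2\kappa).$$

This exponent is optimal up to a constant factor among deterministic first-order methods [3].

The hard instances in Theorem 1 have dimension proportional to $N$. On a fixed finite-dimensional instance, SPGM does eventually converge linearly.

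**Theorem 3.** *Let $f\in\mathcal F_\kappa$ in any finite dimension, and run the non-final iteration of SPGM indefinitely. Either it finds the minimizer in finitely many steps, or*
$$\limsup_{n\to\infty}\Big(\min_{j\le n}f(x_j)-f_\star\Big)^{1/n}\le(1-1/\kappa)^2.$$

### 1.3 Related work

**Subgame perfect methods.** The framework of [8] has been extended to nonsmooth problems [9]. Luner and Grimmer [17] extend it to unknown $L$ and add restarts to benefit from strong convexity. Hallak [10] computes the value of the game after an arbitrary history, and we use his formula. These works bound the error in terms of the observed history. We study which histories a perfect strategy can be forced to produce on a benign function.

**Methods with memory.** Florea and Nesterov [6] optimize a closely related certificate, and Florea [5] combines memory with restarts. Kelley's cutting-plane method is known to be slow in high dimension [18, Section 3.3]. That phenomenon inspired our construction, although our subproblems are regularized and our objective is smooth and strongly convex.

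**Adaptation to strong convexity.** Restart schemes attain optimal or nearly optimal rates without knowing $\kappa$ [16, 20]. Methods with data-independent coefficients cannot do so [1]. Kuruzov, Dorofeev and Gasnikov [15] prove that several subspace methods need $\Omega(\kappa\log(1/\epsilon))$ steps. Those lower bounds restrict the form or the memory of the method. Ours follows from an optimality requirement, and it excludes every dimension-free linear rate.

**Safeguards.** Karimi and Vavasis [11] use an acceleration certificate to supervise conjugate gradient steps. Algorithm 1 also follows the principle of safe opponent exploitation [7], in which a player risks only what the opponent has already conceded. The new step is to show that a strongly convex oracle must keep conceding.

### 1.4 Outline

Section 2 recalls the value of a subgame. Section 3 shows that nearly perfect strategies must nearly follow SPGM, and proves the upper bounds in Theorem 1. Section 4 proves the lower bounds, and Section 5 proves Theorem 2. The appendix contains one deferred lemma and the proof of Theorem 3.

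## 2 Preliminaries

We rescale so that $L=1$. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ are absolute unless stated otherwise.

### 2.1 Records and cuts

For a record $(x_i,f_i,g_i)$, define
$$y_i=x_i-g_i,\qquad h_i=f_i-\tfrac12\|g_i\|^2,\qquad \ell_i(v)=h_i+\langle g_i,v-y_i\rangle,\qquad Q_{ij}=h_i-\ell_j(y_i).$$
We call $\ell_i$ a *cut*. Given the query, a cut determines the reply. A minimizer is a record with $(y,h,g)=(x_\star,f_\star,0)$.

**Lemma 1** ([22, Theorem 4]). *Finitely many records are interpolated by a $1$-smooth convex function if and only if all $Q_{ij}\ge0$. They are interpolated by a member of $\mathcal F_\kappa$ if and only if all $Q_{ij}\ge\|y_i-y_j\|^2/(2(\kappa-1))$.*

We also use a standard extension. Let $h$ be a finite convex function with $h\ge\ell_i$ and $h(y_i)=h_i$ for all $i$. Its Moreau envelope interpolates the records, and has the same minimizers and minimum as $h$. Its record at $x$ has $y=\operatorname{prox}_h(x)$, value $h(y)$, and gradient $x-y\in\partial h(y)$.

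### 2.2 The value of a subgame

In round $n$, the history consists of records $0,\dots,n-1$. Put $\ell=\max_i\ell_i$ and $U=\min_ih_i$. A point $y_i$ with $h_i=U$ is an *incumbent*, and it satisfies $f(y_i)\le U$. Define
$$\tau=\inf_{\ell(v)<U}\frac{\|v-x_0\|^2}{2(U-\ell(v))},\qquad s=\sqrt{2\tau}.\tag{1}$$

We use the following facts from [10, Section 2]. We have $\tau\ge2$, and adding records cannot decrease $\tau$. If $\tau=\infty$, every incumbent is a minimizer. Otherwise, the infimum is attained at a unique point $z\in x_0+\operatorname{span}\{g_i\}$. Write
$$\rho=\|z-x_0\|,\qquad \xi=U-\ell(z)=\frac{\rho^2}{2\tau}.$$
The left side of the next inequality is $1$-strongly convex, nonnegative, and zero at $z$. Hence
$$\tau(\ell(v)-U)+\tfrac12\|v-x_0\|^2\ge\tfrac12\|v-z\|^2\qquad\text{for all }v.\tag{2}$$
Apply (2) at $x_\star$ and at an incumbent $y$, and note that $\ell_0(z)<h_0$. This gives
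$$2\tau(U-f_\star)+\|z-x_\star\|^2\le R^2,\qquad \|z-y\|\le\|y-x_0\|,\qquad \|g_0\|\le\rho\le2R.\tag{3}$$

Let $\tau_+=\tau+\delta$, where $\delta>0$ solves $\delta^2=2\tau_+$ if $n<N$, and $\delta^2=\tau_+$ if $n=N$. For $y$ in the convex hull of the incumbents, put
$$\hat x(y)=y+\alpha(z-y),\qquad\alpha=\delta/\tau_+.$$
SPGM plays $\hat x(y)$ for an incumbent $y$ (see [10, Section 2.3]). We take the incumbent of smallest index.

Define
$$A(s)=1+\sqrt{1+s^2},\qquad A_*(s)=\frac{1+\sqrt{1+2s^2}}{\sqrt2},\qquad V_n=A_*\circ A^{N-n},$$
where powers denote composition, and let $V_{N+1}(s)=s$. For $n<N$ we have $\delta=A(s)$ and $\alpha=2/\delta$.

**Lemma 2** ([10, Theorem 3.1], extending [8, Theorem 1]). *In round $n$, $\operatorname{val}(\mathcal H)=V_n(s)^2/2$, and the SPGM moves guarantee this payoff.*

For $s\ge2$, we have $1\le A(s)-s\le1+1/(2s)$ and $0\le A_*(s)-s\le1$. Both maps have slope in $[1-1/(2s^2),1]$. Consequently,
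$$\tfrac12\le V_n'\le1,\qquad 0\le V_n-V_{n+1}\le\tfrac54,\qquad s\le V_n(s)\le s+\tfrac54N,\qquad V_1(2)\ge N.\tag{4}$$

## 3 Nearly perfect strategies follow SPGM

### 3.1 Progress of an SPGM move

**Lemma 3.** *Suppose Alice plays $\hat x(y)$ in round $n<N$. Let primes denote the quantities of the next round, and assume $\tau'<\infty$. Put $Q=U-\ell_n(y)\ge0$. Then*
$$(\tau'-\tau)\xi'\ge\tfrac12\|z'-z\|^2,\tag{5}$$
$$(\tau'-\tau_+)\xi'\ge\tau Q+\tfrac12\|z'-z+\delta g_n\|^2,\tag{6}$$
$$\|g_n\|^2\le4(\tau'-\tau)\xi'/\tau=2\rho'^2(1/\tau-1/\tau').\tag{7}$$
*In particular, $s'\ge A(s)$.*

*Proof.* Apply (2) at $z'$, using $\ell(z')\le U'-\xi'$ and $\rho'^2/2=\tau'\xi'$. This gives
$$(\tau'-\tau)\xi'\ge\tau(U-U')+\tfrac12\|z'-z\|^2,\tag{8}$$
which implies (5). The identity $\tau y+\delta z=\tau_+(y_n+g_n)$ gives
$$\delta\langle g_n,z-y_n\rangle=\tau_+\|g_n\|^2-\tau(U-h_n-Q).$$
Since $\ell_n(z')\le U'-\xi'$ and $U'\le h_n$, we have $\xi'\le\langle g_n,y_n-z'\rangle$. Therefore
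$$\delta\xi'+\tau_+\|g_n\|^2+\tau Q\le\tau(U-U')+\delta\langle g_n,z-z'\rangle.\tag{9}$$
Combining (8) and (9) with $\tau_+=\delta^2/2$ proves (6). For (7), insert
$$\delta\langle g_n,z-z'\rangle\le\tfrac12\tau_+\|g_n\|^2+\|z-z'\|^2$$
into (9), and then use (8). ∎

### 3.2 Punishing a deviation

In a round $n<N$ with $\tau<\infty$, put $a=\sqrt{\xi/\delta}$. Convexity of $\ell$ gives
$$\ell(\hat x(y))\le U-\alpha\xi=U-2a^2.\tag{10}$$
Bob's optimal reply to $\hat x(y)$ is a gradient of length $a$ in a new direction. The next lemma shows that a small tilt of this gradient punishes a different query.

**Lemma 4.** *Let $\hat x=\hat x(y)$, and suppose Alice plays $x=\hat x+t\nu$ with $\|\nu\|=1$. Let $0<\sigma\le b\le t$ and $\zeta\ge0$ satisfy:*

1. *$\sigma\langle\nu,y_i-y\rangle\le h_i-U+\zeta$ for all $i$;*
2. *$\ell\le U-\frac32a^2$ on the ball of radius $b$ about $\hat x$;*
3. *$\sigma(\|\hat x-y\|+b)+\sigma^2+\zeta\le a^2/2$;*
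4. *$\sigma^2+\zeta+\sigma^2\|\hat x-y\|^2/(4a^2)\le\sigma b/2$.*

*Then Bob has a reply for which $s'\le A(s)-\sigma b/(4a^2)$.*

*Proof.* Let $e$ be a unit vector orthogonal to all previous gradients. Put
$$g=\sigma\nu-ae,\qquad\phi(v)=U-\zeta+\langle g,v-y\rangle,\qquad h=\max\{\ell,\phi\}.$$
Condition 1 gives $h(y_i)=h_i$, so Bob may answer with the envelope of $h$.

Put $\lambda=\langle\nu,z-y\rangle$ and $\bar x=\hat x+b\nu$. By condition 3,
$$U_1:=\phi(\bar x-g)=U-a^2+\sigma(\alpha\lambda+b)-\sigma^2-\zeta\in[U-\tfrac32a^2,\,U].$$
The function $\ell$ is constant along $e$, so condition 2 shows that $\phi$ is active at $\bar x-g$. Thus $\operatorname{prox}_h(\bar x)=\bar x-g$.

Let $y_n=\operatorname{prox}_h(x)$. Monotonicity of the proximal map gives $\langle\nu,y_n\rangle\ge\langle\nu,\bar x-g\rangle$. Also, $x-y_n$ is a convex combination of $g$ and previous gradients, so $\langle e,y_n-y\rangle\le a$. Hence $h_n\ge\phi(y_n)\ge U_1$, and $U'\ge U_1$.

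At $v=z+\frac{\xi+\sigma\lambda}{a}e$ we have $\ell'(v)\le h(v)\le U-\xi$. By (1), $\tau'\le X/(2Y)$, where
$$X=\rho^2+\frac{(\xi+\sigma\lambda)^2}{a^2},\qquad Y=U_1-U+\xi\in(0,\xi].$$
Using $\rho^2=2\tau\xi$, $\xi=\delta a^2$ and $\delta^2=2\tau_+$, we obtain
$$2\tau_+Y-X=2\tau_+(\sigma b-\sigma^2-\zeta)-\sigma^2\lambda^2/a^2.$$
Since $\lambda^2\le\tau_+\|\hat x-y\|^2/2$, condition 4 makes this at least $\tau_+\sigma b$. Therefore $\tau'\le\tau_+-\delta\sigma b/(4a^2)$. Taking square roots proves the claim. ∎

**Proposition 1.** *In each round $n<N$ with $\tau<\infty$, a subgame perfect strategy plays $\hat x(y)$ for some $y$ in the convex hull of the incumbents.*

*Proof.* These moves form a compact convex set. Suppose $x$ lies outside it, and let $\hat x(y)$ be its projection. Then $\langle\nu,y_i-y\rangle\le0$ for every incumbent $y_i$. Take $\zeta=0$, then $b$ small, then $\sigma$ small. By (10), all conditions of Lemma 4 hold. Bob can thus force $V_{n+1}(s')<V_{n+1}(A(s))=V_n(s)$, which contradicts perfection. ∎

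For a quantitative version, let $K\ge1$. Call a history with incumbent $y$ **$K$-regular** if $s\le KN$, $\|\hat x(y)-y\|\le Ka$, and, with $\Delta_i=\|y_i-y\|$,
$$\min\{h_i-U,\;U-\ell_i(y)\}\ge\Delta_i^2/K,\qquad\|g_i\|\le K(\Delta_i+a)\qquad\text{for all }i.$$

**Proposition 2.** *For each $K$ there is $c>0$ such that a $(c/N)$-perfect strategy plays within $a/K$ of $\hat x(y)$ whenever it reaches a $K$-regular history in a round $n<N$.*

*Proof.* On the ball of radius $a$ about $\hat x$,
$$\ell_i\le U-\Delta_i^2/K+2K^2a(\Delta_i+a).$$
This is at most $U-2a^2$ when $\Delta_i\ge K_1a$, for some $K_1$ depending only on $K$. All other cuts have slope at most $K(K_1+1)a$. By (10), condition 2 of Lemma 4 holds with $b=a/(2K(K_1+1))$. Condition 1 holds with $\zeta=K\sigma^2/4$. Conditions 3 and 4 hold when $\sigma/a$ is a small constant depending only on $K$.

Hence any query farther than $a/K$ from $\hat x$ lets Bob force $s'\le A(s)-\beta$, where $\beta=\beta(K)>0$. By (4), $V_{n+1}(s')\le V_n(s)-\beta/2$ and $V_n(s)\le(K+2)N$. Any $c<\beta/(2(K+2))$ therefore works. ∎

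### 3.3 Upper bounds in Theorem 1

The bound on $f(x_N)$ follows from $V_1(2)\ge N$. For the second bound, we may assume that $\tau$ stays finite. By Proposition 1 and Lemma 3, the value of $s$ in round $n$ is at least $n+1$. By (3), the final incumbent has error at most $R^2/N^2$.

Sum (7) over rounds $k=\lfloor N/2\rfloor$ through $N-1$, and use $\rho\le2R$:
$$\sum_{n=k}^{N-1}\|g_n\|^2\le\frac{16R^2}{(k+1)^2}.$$
A similar estimate is known for Nesterov's method [21]. Some $n<N$ thus has $\|g_n\|^2\le128R^2/N^3$. Strong convexity gives
$$f(y_n)-f_\star\le f(x_n)-f_\star\le\tfrac\kappa2\|g_n\|^2\le64\kappa R^2/N^3.\qquad∎$$

## 4 Lower bounds on strongly convex functions

### 4.1 Overview of the construction

Let $N$ be large, and fix
$$\eta=10^{-3},\qquad r=(400N)^{-1/2},\qquad\gamma=\eta^2r^3.$$

In a short first phase, Bob brings $z$ to distance about $r$ from the incumbent, with $\xi\asymp\gamma r\asymp N^{-2}$. At this scale the numerator in (1) is nearly constant, so the subproblem behaves like a linear program.

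In the second phase, Bob leads $z$ through a sequence of orthogonal planes. Each reply moves $z$ by about $r$ but changes $\xi$ by a fraction of only $O(r^2)=O(1/N)$. The incumbent never improves. The queries remain well separated at scale $r^3$, which allows strongly convex interpolation.

We show by induction over the rounds that, for an absolute $K$,
$$\text{the history is $K$-regular, and }\ Q_{ij}\ge\|y_i-y_j\|^2/K\ \text{ for all }i,j.\tag{11}$$
The estimates use only that earlier queries were within $\|\hat x-y\|/10$ of $\hat x$ in the first phase, and within $\gamma$ in the second. Each of these tolerances is $\asymp a$. Thus we can enlarge $K$ until $a/K$ is below them, and then take $c$ from Proposition 2.

### 4.2 Construction: the first phase

Choose $r_1>\dots>r_m=r$ with
$$r_{k+1}=\eta r_k^3/4,\qquad \eta\bar r^3/4\le r_1<\bar r,$$
where $\bar r$ is a small absolute constant. Running the recursion backward from $r$ gives such a sequence, with $2\le m=O(\log\log N)$. Put $\gamma_0=1$ and $\gamma_k=\eta^2r_k^3$ for $k\ge1$.

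This phase takes place on a line, with coordinates in which $x_0=-1$. Bob first replies with $g_0=-1$. For $0\le k<m$, we will show that $x_{k+1}$ lies in direction $-g_k$ from $y_k$, at a distance $d_k$ satisfying
$$d_0\in[0.5,\,0.7],\qquad d_k\in[0.8\,\eta r_k^3,\;1.6\,\eta r_k^3]\quad(k\ge1).\tag{12}$$
Bob replies with a gradient of length $\gamma_{k+1}$, opposite in sign to $g_k$, and with
$$h_{k+1}=h_k-\gamma_k(d_k-r_{k+1}).$$
The new cut descends back toward $y_k$. In that direction, $\ell_k$ rises to the level $h_{k+1}$ at distance $r_{k+1}$ from $x_{k+1}$. Note that $d_k\ge3r_{k+1}$ and $\gamma_k\ge4\eta r_{k+1}$.

Call a triple $(y,h,g)$ *$k$-fine* if
$$\|y-x_{k+1}\|+\|g\|=O(r_{k+1}^3),\qquad|h-h_{k+1}|=O(r_{k+1}^4),$$
with constants independent of $\bar r$. We have $\ell_k(x_{k+1})=h_{k+1}-\gamma_kr_{k+1}$ and $h_k-h_{k+1}\ge\frac23\gamma_kd_k$. So, for small $\bar r$, every $k$-fine triple satisfies
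$$h-\ell_k(y)\ge\tfrac12\gamma_kr_{k+1},\qquad h_k-h-\langle g,y_k-y\rangle\ge\tfrac12\gamma_kd_k,\qquad \tfrac12d_k\le\|y-y_k\|\le2d_k.\tag{13}$$
Every record after record $k$ is $k$-fine, since the later steps and value changes decay at least geometrically. Once $\bar r$ is fixed, $\gamma_k\asymp d_k\asymp r_{k+1}$. Thus (13) proves the bounds on $Q_{ij}$ in (11).

It remains to prove regularity and (12). After record $0$ we have $\tau=2$, $z=1$, $\hat x=(\sqrt5-1)/2$ and $a\asymp1$.

After record $k\ge1$, the incumbent is $y_k$, and $D_k:=\|y_k-x_0\|\in[1.4,1.8]$. Let $b$ be the signed distance from $y_k$ in direction $-g_k$. The inequality $\ell<U$ requires $0<b<r_k-\gamma_k$. On this interval, (13) shows that the cuts with index at most $k-2$ lie below $\ell_k$. Hence $z$ maximizes
$$\frac{\min\{\gamma_kb,\;\gamma_{k-1}(r_k-\gamma_k-b)\}}{(D_k\pm b)^2}.$$
The first branch increases and the second decreases, so the maximum is at their crossing. Up to factors $1+O(r_k)$, this gives
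$$\|z-y_k\|=r_k,\qquad\xi=\gamma_kr_k,\qquad\alpha=2\sqrt\xi/D_k,\qquad\|\hat x-y_k\|=2\eta r_k^3/D_k.$$
In particular, $a\asymp\gamma_k\asymp\|\hat x-y_k\|$ and $s\asymp r_k^{-2}\lesssim N$. Together with (13) and $h_i-U\ge\frac23\gamma_id_i$ for $i<k$, these estimates prove regularity. Proposition 2 then gives (12).

### 4.3 Construction: the second phase

Move the origin to $x_m$, and shift values so that $h_m=0$. Let $u$ be the unit vector from $x_m$ toward $y_{m-1}$. Write points as $bu+r\omega$ with $\omega\perp u$. Then
$$\ell_{m-1}(bu+r\omega)=G(b-r),\qquad G=4\eta r,\qquad D:=\|ru-x_0\|\in[1.4,1.8].$$

**Templates.** Choose mutually orthogonal planes $E_1,E_2,\dots$ in $u^\perp$. At most $N/3+2$ are needed, so there is also a unit vector $e$ orthogonal to $u$ and to all of them. In orthonormal coordinates on $E_k$, let
$$\omega_k^0=(10,0),\quad\omega_k^1=(8,-4),\quad\omega_k^2=(5,-5),\quad p_k=(1,2),\quad q_k=(\tfrac12,\tfrac12).$$
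Set $T_0=1$ and
$$\beta_k=2(r/D)^2T_{k-1},\qquad T_k=T_{k-1}-100\beta_k,\qquad\Phi_k(\omega)=T_k+\beta_k\langle\omega_k^0,\omega\rangle.$$
Our choice of $r$ ensures $T_k\in[0.7,1]$ for $k\le N$. Put $t_k^j=\Phi_k(\omega_k^j)$, so that
$$t_k^0=T_{k-1},\qquad t_k^1=T_k+80\beta_k,\qquad t_k^2=T_k+50\beta_k.$$

Bob uses one affine *template* per round. In round $m$ he uses $\Phi_1$, which slightly modifies the reply of Section 4.2. He then plays cycles $k=1,2,\dots$, each using the following three templates in order:
$$P_k(\omega)=t_k^1-\langle p_k,\omega\rangle,\qquad P_k'(\omega)=t_k^2-\langle q_k,\omega\rangle,\qquad P_k''=2\Phi_{k+1}-P_k.$$
Every template $P$ has $P(0)\in[\frac12,1]$.

**Cuts.** The cut associated with a template $P$ is
$$\ell^P(bu+r\omega)=-(1+\lambda)\gamma rP(\omega)-\lambda G(b-r),\tag{14}$$
where $\lambda>0$ is chosen so that
$$\ell^P(0)=-\psi,\qquad\psi:=\gamma\eta r^3/4.$$
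For $\Phi_1$ we instead require $\ell^P(0)=\|\nabla\ell^P\|^2$, which gives $h_m=0$. The value $\ell^P(0)$ is affine in $\lambda$ with slope $\asymp r^2$. By the intermediate value theorem, this requirement can be met by changing $\lambda$ by $O(r^4)$. In all cases,
$$\lambda G=\gamma P(0)+O(r^5),\qquad\nabla\ell^P=-\gamma\big(P(0)u+\nabla P\big)+O(r^5).\tag{15}$$
These gradients have norm at most $3\gamma$, and $y_m=\gamma u+O(r^5)$.

### 4.4 Lower bound guarantees

*Stage $(k,j)$*, for $j\in\{0,1,2\}$, is the history in which the earlier cycles and the first $j$ templates of cycle $k$ have been played. At this stage, write $\hat\omega=\omega_k^j$ and $\hat t=t_k^j$. Let $t(\omega)$ be the minimum of the templates played so far. All error terms below are uniform in the stage.

**Lemma 5.** *At stage $(k,j)$:*

*(i) $t(\omega)\le\hat t+\beta'\langle\hat\omega,\omega-\hat\omega\rangle$ for all $\omega$, where $\beta'=\beta_k+O(r^4)$;*

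*(ii) some $\tilde\omega$ satisfies $t(\tilde\omega)\ge\hat t$ and $\|\tilde\omega\|^2=\|\hat\omega\|^2+O(r^2)$.*

*Proof.* (i) Either $\Phi_k$ has been played, or it is the average of $P_{k-1}$ and $P_{k-1}''$. Thus, for $j=0,1,2$ respectively, $t$ is bounded above by
$$\Phi_k,\qquad\frac{\Phi_k+2\beta_kP_k}{1+2\beta_k},\qquad\frac{\Phi_k+10\beta_kP_k'}{1+10\beta_k}.$$
Each of these has value $\hat t$ at $\hat\omega$. Each has gradient $\beta'\hat\omega$, because $\omega_k^0-2p_k=\omega_k^1$ and $\omega_k^0-10q_k=\omega_k^2$.

(ii) Let $n_i=(0,\frac12)\in E_i$, and put
$$\tilde\omega=\hat\omega+\sum_{i<k}\theta_in_i,\qquad\theta_i=t_i^1-\Phi_{i+1}(\hat\omega).$$
We have $80\beta_i\le\theta_i=O(r^2)$. So the squared norm increases by $O(Nr^4)=O(r^2)$.

For $i\le k$ we have $\Phi_i(\tilde\omega)=\Phi_i(\hat\omega)\ge\hat t$. For $i<k$,
$$P_i(\tilde\omega)=P_i''(\tilde\omega)=\Phi_{i+1}(\hat\omega)\ge\hat t,\qquad P_i'(\tilde\omega)-P_i(\tilde\omega)=\tfrac34\theta_i-30\beta_i\ge0.$$
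Finally, if $j=1$ then $P_k(\tilde\omega)=\hat t$. If $j=2$ then $P_k(\tilde\omega)=t_k^1+5$ and $P_k'(\tilde\omega)=\hat t$. ∎

**Lemma 6.** *Suppose the history at stage $(k,j)$ is interpolable and has incumbent $y_m$. Then*
$$z=r(u+\hat\omega)+o(r),\qquad\xi=\gamma r(\hat t+o(1)).$$

*Proof.* Let $\tilde v=\tilde bu+r\tilde\omega$, where $G(\tilde b-r)=-\gamma r\hat t$. By (14) and Lemma 5(ii), every template cut is at most $-\gamma r\hat t$ at $\tilde v$. The same holds for $\ell_{m-1}$ by the choice of $\tilde b$, and for earlier cuts by (13). Since $U=0$, definition (1) gives $\tau<\infty$ and
$$\frac{\xi}{\gamma r}\ge\Lambda\rho^2,\qquad\Lambda:=\frac{\hat t}{\|\tilde v-x_0\|^2}=\frac{\hat t}{D^2+r^2\|\hat\omega\|^2+O(r^3)}.\tag{16}$$

Write $z=bu+r\omega$. By (3), $r\|\omega\|\le3$. Since $\ell_{m-1}(z)\le-\xi$, we can write $r-b=\xi/G+\Theta$ with $\Theta\ge0$. Substituting this into $\ell^P(z)\le-\xi$ and using (15) gives
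$$\frac{\xi}{\gamma r}\le t(\omega)-\frac{\Theta}{3r}.\tag{17}$$
As $t(\omega)\le\Phi_1(\omega)=O(1)$, we get $\xi/G=O(r^3)$. Therefore
$$\rho^2\ge D^2-4\Theta+r^2\|\omega\|^2-O(r^3).$$
Combining this with (16) and (17) yields
$$t(\omega)\ge\hat t+\Lambda r^2\big(\|\omega\|^2-\|\hat\omega\|^2\big)+\frac{\Theta}{4r}-O(r^3).$$
Compare with Lemma 5(i), where $\beta'=2\Lambda r^2+O(r^4)$. Since $\|\omega\|\le3/r$, we obtain
$$\Lambda r^2\|\omega-\hat\omega\|^2+\frac{\Theta}{4r}=O(r^3).$$
This proves the claim about $z$. The claim about $\xi$ then follows from (16), (17) and Lemma 5(i). ∎

**Lemma 7.** *Throughout the second phase, $y_m$ is the only incumbent and (11) holds. For distinct $i,j\ge m$, we have $Q_{ij}\ge\psi/2$ and $\|y_i\|=O(r^3)$.*

*Proof.* We argue by induction over the stages. By Lemma 6, $s\asymp N$, $a\asymp r^3$, and
$$\alpha r=\chi(1+o(1)),\qquad\chi:=2\eta r^3\sqrt{T_k}/D\in\big[\tfrac34\eta r^3,\;\tfrac32\eta r^3\big].$$
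Hence $\|\hat x-\chi(u+\hat\omega)\|\le2\gamma$. Alice plays within $\gamma$ of $\hat x$, and Bob's gradient has norm at most $3\gamma$. The new point $y$ therefore satisfies
$$\|y-\chi(u+\hat\omega)\|\le6\gamma\le8\eta\chi.$$
Now use (15), $P(0)\in[\frac12,1]$ and $\psi\le\gamma\chi/3$. For every template, whether past or future,
$$\ell^P(y)=\gamma\chi\big(-\langle\nabla P,\hat\omega\rangle-\theta_P\big)\quad\text{for some }\theta_P\in[0.45,1.4].$$
The values of $-\langle\nabla P,\hat\omega\rangle$ are as follows.

| Template | $\hat\omega=\omega_k^0$ | $\hat\omega=\omega_k^1$ | $\hat\omega=\omega_k^2$ |
|---|---|---|---|
| $P_k$ | **10** | 0 | −5 |
| $P_k'$ | 5 | **2** | 0 |
| $P_k''$ | −10 | 0 | **5** |
| any other | $O(r^2)$ | $O(r^2)$ | $O(r^2)$ |

In each column, Bob's reply is the bold entry, and it exceeds every other entry by at least $2-o(1)$. Thus the new value $h$ is at least $0.6\gamma\chi>0$, and it exceeds every other template cut at $y$ by at least $\gamma\chi$. This proves $Q_{ij}\ge\psi$ for $i>m$. For $i=m$,
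$$Q_{mj}=-\ell_j(y_m)\ge\psi-6\gamma^2\ge\psi/2.$$
Since $\psi\asymp r^6$, the required bounds hold among the records with index at least $m$. These records are also $k'$-fine for every $k'<m$, so (13) handles the remaining pairs. Regularity follows from these bounds and from Lemma 6 at the next stage. ∎

To finish, Bob adds a minimizer to the records. Alice is deterministic, so running her strategy on any interpolating function reproduces the play. In both parts below, $1\le R\le2$.

**Proof of Theorem 1(b).** Bob continues the second phase through round $N-1$. Put
$$\kappa'=\min\{\kappa,\,10r/\gamma\},\qquad\theta=\kappa'\gamma/20\le r/2,\qquad x_\star=\theta(u+e),\qquad f_\star=-\gamma\theta/4.$$
For $\kappa_0$ and $N_0$ large, we have $\theta\ge100\gamma$ and $\theta\ge2\|y_j\|$ for all $j\ge m$. We check the condition of Lemma 1 in three cases.

- For $j\ge m$, (15) gives $\ell_j(x_\star)\le2\gamma^2-0.49\gamma\theta$. Hence $Q_{\star j},Q_{j\star}\ge\gamma\theta/5\ge\|x_\star-y_j\|^2/\kappa'$.
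- For $j=m-1$, we have $Q_{\star j}\ge Gr/3$ and $Q_{j\star}\ge h_{m-1}\gtrsim r^2$, while $\|x_\star-y_j\|=O(r)$.
- For $j\le m-2$, the triple $(x_\star,f_\star,0)$ is $j$-fine, and (13) applies.

Together with (11), this gives an interpolating $f\in\mathcal F_{\kappa'}\subseteq\mathcal F_\kappa$. Every $x$ in the explored affine subspace is orthogonal to $e$, so $\|x-x_\star\|\ge\theta$. By strong convexity,
$$f(x)-f_\star\ge\frac{\theta^2}{2\kappa'}=\frac{\kappa'\gamma^2}{800}\asymp\frac{\min\{\kappa,N\}}{N^3}.\qquad∎$$

**Proof of Theorem 1(a).** Bob continues the second phase through round $N-2$. Let $x=x_{N-1}$, and let $z$ and $\xi\asymp N^{-2}$ be the quantities of round $N-1$. By (10) and Lemma 6, each template cut satisfies
$$\ell_j(x)\le-\alpha\xi+3\gamma^2\le-\psi.$$
Bob replies with $g=\xi e$ and $h=-\psi/2$, so that $y=x-\xi e$. He sets
$$x_\star=x-2\xi e,\qquad f_\star=h-\xi^2/2.$$
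Between these two new records, both values of $Q$ equal $\xi^2/2=\|y-x_\star\|^2/2$. Between either of them and a template record, both values are at least $\psi/3$, because $\xi^2=o(\psi)$, and the distance is $O(r^3)$. Both new records are $k$-fine for all $k<m$. By Lemma 1, some $f\in\mathcal F_{\kappa_0}$ interpolates all the records.

We show that Alice's output must be far from $x$. Let primes denote the quantities of round $N$. Testing (1) at $z-e$ gives $\tau'\le5/\xi$. By (3), $\rho'\ge1$, and hence $\xi'\ge\xi/10$.

The history is also consistent with the envelope $\tilde f$ of $\max\{\ell',U'-\xi'\}$, which has minimizer $z'$ and minimum $U'-\xi'$. Put $\Delta=\|x_N-x\|$. By convexity, $\tilde f(x_N)\ge U'-\xi\Delta$. If $\Delta<1/10$, Alice's payoff against $\tilde f$ is therefore at most $\tau'/(1-10\Delta)$.

The value of this subgame is at least $\tau'+\sqrt{\tau'}$. Approximate perfection thus implies
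$$10\Delta+\frac cN\ge\frac1{1+\sqrt{\tau'}}\gtrsim\frac1N.$$
For small $c$, we conclude that $\Delta\gtrsim1/N$. Since $\|x-x_\star\|=O(N^{-2})$,
$$f(x_N)-f_\star\ge\frac{\|x_N-x_\star\|^2}{2\kappa_0}\gtrsim\frac1{N^2}.\qquad∎$$

## 5 A nearly perfect method with accelerated linear convergence

### 5.1 The algorithm

An arbitrary query cannot decrease $s$. At worst, it changes the square-root value from $V_n(s)$ to $V_{n+1}(s)$. The algorithm gives a query to $B$ whenever it can afford this loss. Like SPGM, it solves the subproblem (1) once per round.

> **Algorithm 1 (safeguarded $B$).** Query $x_0$. For $n=1,\dots,N$:
>
> 1. Compute $s_n$ from all records by (1). If $s_n=\infty$, output an incumbent and stop.
> 2. Set $W_n=\max\big\{V_1(2),\ (1-\frac3{2N})\max_{k\le n}V_k(s_k)\big\}$.
> 3. If $V_{n+1}(s_n)\ge W_n$, make a *free move*: play the next query of $B$ if $n<N$, and output an incumbent if $n=N$.
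> 4. Otherwise, make the SPGM move.

The method $B$ receives only the replies at $x_0$ and at its own queries.

The next lemma shows that, on a strongly convex function, $O(\sqrt\kappa)$ SPGM queries earn back one query. Its proof is in the appendix.

**Lemma 8.** *There are absolute constants $C_1,C_2$ with the following property. Let $f\in\mathcal F_\kappa$ and $k=\lceil C_1\sqrt\kappa\rceil$. Starting from any history of $f$ with $s\ge C_2k^2$, a run of $k$ non-final SPGM moves raises $s$ to at least $A^{k+1}(s)$.*

### 5.2 Proof of Theorem 2

**Guarantees in the game.** We claim that $V_n(s_n)\ge W_n$ for all $n$. This holds for $n=1$. A free move gives $V_{n+1}(s_{n+1})\ge W_n$ by step 3. An SPGM move gives $V_{n+1}(s_{n+1})\ge V_n(s_n)\ge W_n$ by Lemma 3. The claim follows from the definition of $W_{n+1}$.

The final payoff is at least $W_N^2/2$. This follows from (3) if the last move is free, and from Lemma 2 otherwise. Since $W_N\ge V_1(2)$, the strategy is minimax optimal. Since $(1-\frac3{2N})^2\ge1-\frac3N$, it is $(3/N)$-perfect.

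**Free moves recur.** Let $f\in\mathcal F_\kappa$. We may assume that the algorithm does not stop at a minimizer. The inequality $V_n(s_n)\ge V_1(2)$ implies $s_n\ge n+1$.

Suppose that $n\ge C_2k^2$, that rounds $n,\dots,n+k-1$ are SPGM moves, and that $n'=n+k<N$. Lemma 8 gives
$$V_{n'+1}(s_{n'})\ge V_n(s_n)\ge W_n.$$
By (4),
$$V_{n'+1}(s_{n'})\ge V_{n'}(s_{n'})-\tfrac54\ge\big(1-\tfrac3{2N}\big)V_{n'}(s_{n'}).$$
Moreover, $V_j(s_j)$ is nondecreasing for $n\le j\le n'$. Hence round $n'$ is free. So at most $O(\kappa+M\sqrt\kappa)$ SPGM moves precede the $M$th query of $B$. If the constant $C$ in the theorem is large enough, that query occurs before round $N$.

**Eventually every move is free.** From then on, some record has $\|g_j\|\le R/(2\kappa^2N^4)$. It satisfies $\|y_j-x_\star\|\le\|x_j-x_\star\|\le\kappa\|g_j\|\le R$. By (3),
$$\xi\le\langle g_j,y_j-z\rangle\le2R\|g_j\|,\qquad\rho\ge\|g_0\|\ge R/\kappa.$$
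Thus $s_n=\rho/\sqrt\xi\ge N^2$. By (4), this implies $W_n\le s_n\le V_{n+1}(s_n)$. All remaining moves are therefore free, and the output has value at most $U\le\min_jf(x_j)$. This proves the first part of the theorem.

**A choice of $B$.** We restart the concatenation of OGM and OGM-G suggested in [19]. With $k$ steps from a point $x$, OGM reaches error at most $\|x-x_\star\|^2/k^2$ [12]. With $k$ steps from a point of error $\epsilon$, OGM-G reaches squared gradient norm at most $4\epsilon/k^2$ [14]. On $\mathcal F_\kappa$, the concatenation therefore multiplies the gradient norm by at most $2\kappa/k^2$.

Start with $k=1$. Accept the new point if its gradient norm has halved. Otherwise, discard it and double $k$. This method reduces the gradient norm by any factor $\theta\in(0,1)$ within $O(\sqrt\kappa\log(2/\theta))$ queries.

Hence we may take $M=O(\sqrt\kappa\log(\kappa N))$. If $N$ is at least a large constant times $\kappa\log(2\kappa)$, then $N'\ge N/2$. The bound $f-f_\star\le\kappa\|\nabla f\|^2/2$ gives the stated rate, with the factor $\kappa$ absorbed into the exponential. ∎

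## 6 Conclusion and discussion

Subgame perfection determines every query, up to ties between incumbents. These queries defend against a convex continuation with a distant minimizer, and a well-conditioned function can keep the method occupied with that defense for the entire run. Relaxing perfection by a relative amount of order $1/N$ is both necessary and sufficient for dimension-free linear convergence. The same relaxation permits the accelerated rate and preserves the exact guarantee of OGM.

Our constant $\kappa_0$ is large, and we do not know whether Theorem 1 holds for every $\kappa>1$, or for quadratics. We have treated only deterministic gradient-span strategies, as in the original game. It also remains open whether an $O(1/N)$-perfect method can be fully accelerated in the range $\sqrt\kappa\lesssim N\lesssim\kappa\log\kappa$.

## Appendix: Deferred proofs

**Proof of Lemma 8.** Index the moves by $i=0,\dots,k-1$. Let $p_i$ be the incumbent used in move $i$, and let $(y_i,h_i,g_i)$ be the reply. Other quantities with index $i$ refer to the history before move $i$, so $s_0=s$.

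Suppose the claim fails. Then $s_k<A^{k+1}(s)\le s+k+2$. Since $s_{i+1}\ge\delta_i\ge s_i+1$, we have $\sum_i(s_{i+1}-\delta_i)\le2$. Consequently,
$$s_i\asymp\delta_i\asymp s,\qquad\tau_{i+1}-\tau_i=O(s),\qquad\sum_i(\tau_{i+1}-\tau_i-\delta_i)=O(s).$$
By (5), $|\rho_{i+1}-\rho_i|=O(\rho_{i+1}/\sqrt s)$. For $C_2$ large, it follows that $\rho_i\asymp\rho_0$ and $\xi_i\asymp\xi_0$.

Put $a^2=\xi_0/\delta_0$ and $w_i=z_{i+1}-z_i+\delta_ig_i$. By (7), (6) and Lemma 1,
$$\|g_i\|=O(a),\qquad\sum_i\|w_i\|^2=O(s^2a^2),\qquad\sum_i\|y_i-p_i\|^2=O(\kappa a^2).$$
Since $p_{i+1}\in\{p_i,y_i\}$, the set of all $p_i$ and $y_i$ has diameter $O(\sqrt{k\kappa}\,a)$. This is $O(sa/\sqrt k)$, because $\kappa\le k^2\le s$.

Choose $j$ in the first third of the run and $j'$ in the last third, both with $\|y-p\|^2=O(\kappa a^2/k)$. Put $\Gamma=1+\sqrt{\kappa/k}$. The identity $z_i-p_i=\frac{\delta_i}2(y_i-p_i+g_i)$ shows that $\|z_j-p_j\|$ and $\|z_{j'}-p_{j'}\|$ are $O(sa\Gamma)$. Hence
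$$\Big\|\sum_{j\le i<j'}\delta_ig_i\Big\|=\Big\|z_j-z_{j'}+\sum_{j\le i<j'}w_i\Big\|=O\big(sa(\Gamma+\sqrt k)\big).$$

For $i<j'$, the cut of move $i$ gives
$$\xi_{j'}\le\langle g_i,y_i-z_{j'}\rangle=\langle g_i,p_{j'}-z_{j'}\rangle+\langle g_i,y_i-p_{j'}\rangle.$$
Multiply by $\delta_i$, sum over $j\le i<j'$, and divide by $s^2a^2$. This yields
$$k\lesssim\Gamma(\Gamma+\sqrt k)+\sqrt k\lesssim\kappa/k+\sqrt\kappa+\sqrt k,$$
which is false when $C_1$ is large. ∎

**Proof of Theorem 3.** Normalize $x_\star=0$ and $f_\star=0$, put $\mu=1/\kappa$, and assume that $\tau$ stays finite. Let $p_n$ be the incumbent in round $n$.

We use the inequality $\|\nabla f\|^2\ge2\mu f$. It gives $h_n\le(1-\mu)f(x_n)$. Applying Lemma 1 to the incumbent's record and to the record at the point $p_n$ gives
$$U_n\ge f(p_n)+\frac{\|\nabla f(p_n)\|^2}{2(1-\mu)}\ge\frac{f(p_n)}{1-\mu}.$$

Fix $\theta\in(0,1)$ with $q:=(1+\theta)(1-\mu)^2<1$. Constants below may depend on $\theta$ and on the instance. Call round $n$ *ordinary* if $f(x_n)\le(1+\theta)f(p_n)$, and *exceptional* otherwise. In an ordinary round, $U_{n+1}\le qU_n$ and $f(x_n)\le2U_n$.

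In an exceptional round, $\|p_n\|\lesssim\|x_n\|$ and $\|g_n\|\le\|x_n\|$. Moreover,
$$\langle g_n,x_n-p_n\rangle\ge f(x_n)-f(p_n)\gtrsim\|x_n\|^2.$$
Thus $\|x_n-p_n\|\asymp\|x_n\|$. We have $z_n=p_n+(x_n-p_n)/\alpha_n$ and $\alpha_n\to0$. So there is $b>0$ such that all sufficiently late exceptional rounds satisfy
$$\|z_n\|\asymp\|x_n\|/\alpha_n,\qquad\langle g_n,z_n\rangle\ge b\|x_n\|\|z_n\|.$$

Partition the unit sphere into finitely many cells of diameter at most $b/2$. Suppose $n<n'$ are such rounds, with the directions of $z_n$ and $z_{n'}$ in the same cell. Since $\ell_n(z_{n'})<h_n$,
$$\tfrac b2\|x_n\|\|z_{n'}\|\le\langle g_n,z_{n'}\rangle\le\langle g_n,y_n\rangle\le\|x_n\|^2.$$
Hence $\|x_{n'}\|\lesssim\alpha_{n'}\|x_n\|$. Within each cell, successive exceptional queries therefore shrink by factors that tend to zero.

If at least $\theta n$ of the first $n$ rounds are exceptional, then one cell contains a fixed fraction of them, and $\min_{j\le n}f(x_j)=O(q^n)$. Otherwise, the last ordinary round gives $\min_{j\le n}f(x_j)=O(q^{(1-\theta)n})$. Taking $n$th roots and letting $\theta\to0$ proves the theorem. ∎
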